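# Modified Equations and Overconfidence for Randomised Finite Element Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conrad, Girolami, Särkkä, Stuart and Zygalakis represent finite element error by adding an independent Gaussian field to each basis function. We determine the asymptotic form of the resulting measure. The random basis acts as a deterministic absorption term in the equation, and observables have Gaussian fluctuations about the solution of this modified problem. For the compliance, the fluctuations are smaller than the bias by at least the square root of the number of elements, uniformly in the noise amplitude. With linear elements the same holds, up to an arbitrarily small loss in the exponent, for almost every spatially averaged observable. Tuning the amplitude therefore cannot calibrate the method. We derive consequences for Bayesian inversion, prove the same overconfidence for random meshes, and show that testing the residual against the random fields gives a spread of the correct order.

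## 1. Introduction and Motivation

A probabilistic solver is useful when the variation among its draws says something about their distance from the exact solution. Conrad et al. [9] construct such solvers by perturbing the steps of a time integrator or the basis of a finite element space, and prove that the draws retain the deterministic rate of convergence. For time integrators they also identify a modified stochastic differential equation that describes the draws. No such description is given for finite elements. We ask: *which equation does the randomised finite element method solve, and how are its draws distributed about that solution?*

Let $h$ be the mesh width, $d\le 3$ the dimension, and $\varepsilon^2h^d$ the mean energy of each perturbation. In the notation of [9], $\varepsilon$ is a multiple of $h^p$, with $p=1$ recommended for linear elements. We show that the randomised method for $-\nabla\cdot(\kappa\nabla u)=f$ follows the ordinary finite element method for

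$$-\nabla\cdot(\kappa\nabla \tilde u)+\mu_h\tilde u=f,\tag{1.1}$$

where $\mu_h\geq0$ is explicit and of size $\varepsilon^2$. With linear elements, a spatially averaged observable has standard deviation at most $Ch^{d/2}\varepsilon(h+\varepsilon)$, whereas its bias is typically of order $h^2+\varepsilon^2$. The truth is then at least of order $h^{-d/2}$ standard deviations from the mean, however $\varepsilon$ is chosen.

The cause is the classical identity

$$\ell(u)-\ell(U)=a(u-U,z-Z),\tag{1.2}$$

in which $a$ is the energy form, $z$ is the dual solution for the observable $\ell$, and $U,Z$ are Galerkin approximations. Both factors contain the same noise. Their product therefore has a systematic part, which accumulates over the elements, while its random part averages out. In the time integrator the noise enters additively, so its spread is of first order in the amplitude and the bias it causes is of second order.

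### 1.1 Review of existing work

For the random basis method, [9] gives upper bounds on the error in the energy and $L^2$ norms. Abdulle and Garegnani [1] randomise the mesh instead, and prove in one dimension that the variation of gradients yields an estimator of the energy error. Lie, Sullivan and Teckentrup [14] bound the error of posteriors built from random forward models. These results do not compare the bias of an observable with its spread. Empirical tests of calibration are developed in [8].

The closest work is by Poot, Rocha, Kerfriden and van der Meer [15, 16]. They point out that every random mesh underestimates the compliance $\int fu$, and find numerically that the resulting posteriors can miss the truth. That argument gives the sign of the error in one observable. We obtain the sharp rate of overconfidence for random bases, show that it is generic, and identify the modified equation and limit law. We also prove a quantitative form of their finding for random meshes. We know of no earlier results of these kinds for either method.

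The zeroth order term in (1.1) resembles the "strange term" of Cioranescu and Murat [7]. Gaussian fluctuations for equations with random potentials go back to [11]; see also [2]. Variance bounds through Poincaré inequalities are familiar in stochastic homogenisation [13], and (1.2) underlies goal-oriented error estimation [3].

Section 2 derives the modified equation and the central limit theorem. Section 3 treats calibration and inference. Section 4 considers random meshes and randomisation through the residual.

## 2. The Measure Induced by a Random Basis

### 2.1 General formulation

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope and $\mathcal V=H^1_0(D)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. Let $a(v,w)=\int_D\kappa\nabla v\cdot\nabla w$, with $\kappa$ between two positive constants, and let $\|\cdot\|_a$ be the associated norm. Define $Tg\in\mathcal V$ by $a(Tg,\cdot)=\langle g,\cdot\rangle$. Fix a nonzero $f\in L^2(D)$ and put $u=Tf$ and $r=\langle f,\cdot\rangle$.

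Let $\mathcal V^{\mathsf s}\subset\mathcal V$ be the Lagrange space of fixed degree $q$ on a shape-regular, quasi-uniform simplicial mesh of width $h\le1$. It has nodes $x_j$ and basis functions $\phi_j^{\mathsf s}$ with supports $\omega_j$. We write $v_j=v(x_j)$. Let $P$ be the $a$-orthogonal projection onto $\mathcal V^{\mathsf s}$ and $Q=I-P$. Thus $Pu$ is the deterministic solution and $Qu$ is its error.

The method of [9] uses the basis $\phi^{\mathsf s}_j+\phi^{\mathsf r}_j$, with $\phi^{\mathsf r}_j$ random. Setting $Rv=\sum_jv_j\phi_j^{\mathsf r}$ for $v\in\mathcal V^{\mathsf s}$, it reads

$$U\in\mathcal V^h:=(I+R)\mathcal V^{\mathsf s},\qquad a(U,w)=a(u,w)\quad\forall w\in\mathcal V^h.\tag{2.1}$$

Throughout, $c$ and $C$ are positive constants independent of $h$ and of the amplitude $\varepsilon$ introduced below.

**Assumption 1.** For all $g\in L^2(D)$, $\|QTg\|_a\le Ch\|g\|$ and $\|PTg\|_\infty\le C\|g\|$.

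**Assumption 2.** The $\phi_j^{\mathsf r}$ are independent centred Gaussian elements of $\mathcal V$. Each is continuous and vanishes at all nodes and outside $\omega_j$. Moreover $\mathbb E\|\phi_j^{\mathsf r}\|_a^2\le\varepsilon^2h^d$, where $\varepsilon\in(0,\varepsilon_0]$ may depend on $h$ in any way and $\varepsilon_0$ is any fixed constant.

The next assumption is needed only for lower bounds.

**Assumption 3.** The numbers $m_j:=\mathbb E\|Q\phi_j^{\mathsf r}\|_a^2$ satisfy $m_j\ge c\varepsilon^2h^d$.

**Remark 2.1.** Assumption 1 holds for convex $D$ and Lipschitz $\kappa$, by $H^2$ regularity, the $L^2$ error estimate and an inverse inequality [6]. It also holds for $d=1$ and piecewise Lipschitz $\kappa$ with jumps at vertices.

Assumption 2 is the noise assumption of [9], with the total energy shared evenly among the nodes.

Assumption 3 holds if $\mathbb E\|\phi_j^{\mathsf r}\|_a^2\ge c\varepsilon^2h^d$ and, on each element, the fields come from a fixed finite-dimensional space of continuous $H^1$ functions on the reference simplex. This covers truncated Karhunen–Loève expansions. Indeed, nodal interpolation $\mathcal I$ is bounded in energy on such functions, and $\phi_j^{\mathsf r}=(I-\mathcal I)Q\phi_j^{\mathsf r}$.

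We call an observable $\ell=a(z,\cdot)$ *regular* if

$$\|z\|_a+\|Pz\|_\infty+h^{-1}\|Qz\|_a\le C.\tag{2.2}$$

Every $\ell=\langle g,\cdot\rangle$ is regular, uniformly over $\|g\|\le1$. In the one-dimensional setting of Remark 2.1, so is evaluation at a common vertex of the meshes. Note that $u$ itself satisfies (2.2).

### 2.2 Backward error analysis

By independence,

$$m(v,w):=\mathbb E\,a(QRv,Rw)=\sum_jm_jv_jw_j,\qquad v,w\in\mathcal V^{\mathsf s}.$$

The *modified problem* is

$$\tilde U\in\mathcal V^{\mathsf s},\qquad a(\tilde U,v)+m(\tilde U,v)=a(u,v)\quad\forall v\in\mathcal V^{\mathsf s}.\tag{2.3}$$

This is the meaning of (1.1), with the lumped potential $\mu_h=\sum_jm_j\delta_{x_j}$. Define $Z$ and $\tilde Z$ by replacing $u$ with $z$ in (2.1) and (2.3). Everything proved below for $u$ uses only (2.2), and so also holds for $z$. Testing (2.3) with $\tilde Z$ gives

$$\ell(u)-\ell(\tilde U)=a(u-\tilde U,z-\tilde Z)+m(\tilde U,\tilde Z).\tag{2.4}$$

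We now collect the estimates needed to compare (2.1) with (2.3), under Assumptions 1 and 2.

*Finite element inequalities.* Put $\vartheta=h^{(d+1)/4}$, so that $\max\{h,h^{d/2}\}\le\vartheta\le1$. For $v\in\mathcal V^{\mathsf s}$,

$$h^d\sum_j|v_j|^k\asymp\|v\|_{L^k}^k\quad(k=2,4),\qquad h^d\|v\|_\infty^2\le C\vartheta^2\|v\|_a^2.\tag{2.5}$$

The second bound combines an inverse inequality with the embedding of $\mathcal V$ in $L^\infty$, $L^8$, $L^6$ for $d=1,2,3$ respectively. Let $G_j\in\mathcal V^{\mathsf s}$ satisfy $a(G_j,v)=v_j$ on $\mathcal V^{\mathsf s}$. Then $h^d\|G_j\|_a^2\le C\vartheta^2$.

Let $\mathcal V_j\subset\mathcal V$ consist of the functions vanishing outside $\omega_j$. Aubin–Nitsche duality and scaled Sobolev inequalities give, for $w\in\mathcal V$ and $\psi\in\mathcal V_j$,

$$\|Qw\|\le Ch\|w\|_a,\qquad\|\psi\|\le Ch\|\psi\|_a,\qquad\|\psi\|_{L^4}\le Ch^{1/4}\|\psi\|_a.\tag{2.6}$$

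Let $\eta_j(w)$ be the energy norm of the $a$-orthogonal projection of $w$ onto $\mathcal V_j$, and put

$$\eta(w)^2=\sum_j\eta_j(w)^2,\qquad N(v)^2=\sum_jv_j^2\|\phi_j^{\mathsf r}\|_a^2 .$$

The supports have bounded overlap, so

$$\eta(w)\le C\|w\|_a,\qquad|a(w,Rv)|\le\eta(w)N(v),\qquad\|Rv\|_a\le CN(v).\tag{2.7}$$

For deterministic $v$ and $w$, independence gives

$$\mathbb E\,a(w,Rv)^2\le\varepsilon^2h^d\sum_jv_j^2\eta_j(w)^2.\tag{2.8}$$

*Gaussian inequalities.* Write $\mathbb E_k[Y]=(\mathbb E|Y|^k)^{1/k}$; constants may depend on $k$. Let $\Phi=(\phi_j^{\mathsf r})_j$, and let $\Phi'$ be an independent copy with associated operator $R'$. We use two standard facts [4, Chapter 5].

- **(G1)** If $F$ is a Hilbert space valued polynomial of degree at most two, then $\mathbb E_k[\|F(\Phi)\|]\le C_k\,\mathbb E_2[\|F(\Phi)\|]$.
- **(G2)** If $F$ is a real polynomial, then $\operatorname{Var}F(\Phi)\le\mathbb E\,(DF(\Phi)\Phi')^2$.

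*The modified solution.* Put $Y_u=Pu-\tilde U$, so that $a(Y_u,v)=m(\tilde U,v)$ on $\mathcal V^{\mathsf s}$. Since $\|\tilde U\|_a\le\|u\|_a$, (2.5) gives $|m(\tilde U,v)|\le C\varepsilon^2\|v\|$. Hence $Y_u=PTg$ for some $g$ with $\|g\|\le C\varepsilon^2$. Now $\eta(Tg)\le Ch\|g\|$ by (2.6), and $\eta(QTg)\le Ch\|g\|$ by Assumption 1. Therefore

$$\|u-\tilde U\|_a\le C(h+\varepsilon^2),\quad\|\tilde U\|_\infty\le C,\quad\eta(Y_u)\le C\varepsilon^2h,\quad\eta(u-\tilde U)\le Ch.\tag{2.9}$$

*The resolved part of the noise.* Put $v_u=PR\tilde U$. We claim that

$$\mathbb E\|R\tilde U\|_a^2\le C\varepsilon^2,\qquad\mathbb E\,v_u(x_j)^2\le C\varepsilon^2\vartheta^2,\qquad\mathbb E_k[N(v_u)]\le C\varepsilon^2h.\tag{2.10}$$

The first bound follows from independence. The second follows from (2.8), since $v_u(x_j)=a(G_j,R\tilde U)$. For the third, write $v_u=R\tilde U-QR\tilde U$. Independence and (2.6) give $\mathbb E\|v_u\|^2\le C\varepsilon^2h^2$. By the Minkowski and Hölder inequalities, (G1) and (2.5),

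$$\mathbb E_k[N(v_u)^2]\le C\varepsilon^2h^d\sum_j\mathbb E\,v_u(x_j)^2\le C\varepsilon^4h^2 .$$

*Two centred functionals.* For $v\in\mathcal V^{\mathsf s}$ put

$$A_u(v)=a(u-\tilde U,Rv),\qquad B_u(v)=a(QR\tilde U,Rv)-m(\tilde U,v).$$

For deterministic $v$, (G2) and (2.8) give

$$\mathbb E\,B_u(v)^2\le4\,\mathbb E\,a(QRv,R'\tilde U)^2\le C\varepsilon^2h^d\,\mathbb E\|Rv\|_a^2\le C\varepsilon^4h^{2d}\sum_jv_j^2.\tag{2.11}$$

Let $\|\cdot\|_*$ be the dual norm on $(\mathcal V^{\mathsf s},a)$. As $v$ runs through an $a$-orthonormal basis, the numbers $v_j^2$ sum to $\|G_j\|_a^2$. Summing (2.8) and (2.11) over such a basis and using (G1), we obtain

$$\mathbb E_k[\|A_u\|_*]\le C\varepsilon h\vartheta,\qquad\mathbb E_k[\|B_u\|_*]\le C\varepsilon^2\vartheta.\tag{2.12}$$

### 2.3 Expansion about the modified solution

**Theorem 2.2.** *Under Assumptions 1 and 2,*

$$\mathbb E\|U-\tilde U-QR\tilde U\|_a^2\le C\varepsilon^2(\varepsilon+h)^2h^{(d+1)/2}.\tag{2.13}$$

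*Furthermore, every regular observable satisfies $\ell(U)=\ell(\tilde U)+X+\rho$, where*

$$X=a(Qu,R\tilde Z)+a(Qz,R\tilde U)-B_u(\tilde Z)$$

*is centred and*

$$\mathbb E_2[X]\le Ch^{d/2}\varepsilon\,(\varepsilon+\|Qu\|_a+\|Qz\|_a),\tag{2.14}$$

$$\mathbb E_2[\rho]\le C\varepsilon^2\big(h^2+\varepsilon h^{(d+1)/2}\big)\le C\varepsilon^2h^{(d+1)/2}.\tag{2.15}$$

For $\varepsilon\asymp h^p$ with $p\ge1$, the weak error relative to the modified problem is thus $O(h^{2p+2})$. By (2.13), a draw is essentially $\tilde U$ plus an oscillation of mean energy $m(\tilde U,\tilde U)$. The spread can therefore have the right size in the energy norm, although regular observables see very little of it.

*Proof.* **Step 1: stability of the random basis.** Put $\Lambda^4=h^{-d}\sum_j\|\phi_j^{\mathsf r}\|_a^4$. By (G1) and Minkowski's inequality, $\mathbb E_k[\Lambda]\le C\varepsilon$. By Cauchy–Schwarz and (2.5), $N(v)\le C\Lambda\|v\|_{L^4}$. Bounded overlap and (2.6) then give

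$$\|Rv\|_{L^4}\le Ch^{1/4}N(v)\le C_1h^{1/4}\Lambda\|v\|_{L^4}.$$

On the event $\Omega_0=\{C_1h^{1/4}\Lambda\le\frac12\}$ we have $\|v\|_{L^4}\le2\|(I+R)v\|_{L^4}\le C\|(I+R)v\|_a$. Hence, on $\Omega_0$,

$$\|v\|_a\le\|(I+R)v\|_a+CN(v)\le C(1+\Lambda)\|(I+R)v\|_a\quad\forall v\in\mathcal V^{\mathsf s}.\tag{2.16}$$

Markov's inequality with exponent $32$ gives $\mathbb P(\Omega_0^c)^{1/8}\le C\varepsilon^4h$.

**Step 2: an approximate Galerkin solution.** Set

$$w_u=(I+R)(\tilde U-v_u)=\tilde U+QR\tilde U-Rv_u\in\mathcal V^h,\qquad e_u=u-\tilde U-QR\tilde U.$$

Then $u-w_u=e_u+Rv_u$. By (2.3), $a(e_u,(I+R)v)=A_u(v)-B_u(v)$ for every $v\in\mathcal V^{\mathsf s}$. Choose $v$ with $(I+R)v=U-w_u$. Galerkin orthogonality gives

$$\|U-w_u\|_a^2=A_u(v)-B_u(v)+a(Rv_u,U-w_u).$$

On $\Omega_0$, (2.16) therefore yields

$$\|U-w_u\|_a\le C(1+\Lambda)(\|A_u\|_*+\|B_u\|_*)+CN(v_u).$$

On $\Omega_0^c$ we use $\|U-w_u\|_a\le\|u-w_u\|_a$, whose eighth moment is bounded by (2.9), (2.10) and (G1). Hölder's inequality, (2.10) and (2.12) now give

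$$\mathbb E_4[\|U-w_u\|_a]\le C\varepsilon(\varepsilon+h)\vartheta.\tag{2.17}$$

Together with the bound on $N(v_u)$, this proves (2.13).

**Step 3: the expansion.** By (1.2) and Galerkin orthogonality,

$$\ell(u)-\ell(U)=a(u-w_u,z-w_z)-a(U-w_u,Z-w_z).$$

Expanding and using (2.4) gives $a(e_u,e_z)=\ell(u)-\ell(\tilde U)-X$. Hence

$$\rho=a(U-w_u,Z-w_z)-a(Rv_u,Rv_z)-a(e_u,Rv_z)-a(e_z,Rv_u).$$

The bound (2.14) follows from (2.8), (2.9) and (2.11).

**Step 4: the remainder.** In the norm $\mathbb E_2$, the first term of $\rho$ is at most $C\varepsilon^2(\varepsilon+h)^2\vartheta^2$ by (2.17). The second is at most $C\varepsilon^4h^2$ by (2.10). Both are within (2.15). By symmetry it remains to treat

$$a(e_u,Rv_z)=a(u-\tilde U,Rv_z)-\Theta,\qquad\Theta=a(QR\tilde U,RPR\tilde Z).$$

By (2.7), (2.9) and (2.10), $\mathbb E_2[a(u-\tilde U,Rv_z)]\le C\varepsilon^2h^2$.

The polynomial $\Theta$ is odd in $\Phi$, hence centred, and we apply (G2). Let $\hat B_u\in\mathcal V^{\mathsf s}$ represent $B_u$, so that $a(QR\tilde U,Rv)=a(Y_u+\hat B_u,v)$ on $\mathcal V^{\mathsf s}$. Differentiating each occurrence of $R$ gives

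$$D\Theta(\Phi)\Phi'=a(QRv_z,R'\tilde U)+a(QR\tilde U,R'v_z)+a(Y_u+\hat B_u,R'\tilde Z).$$

Conditioning on $\Phi$ and using (2.8),

$$\mathbb E\,\Theta^2\le C\varepsilon^2h^d\,\mathbb E\Big(N(v_z)^2+\sum_jv_z(x_j)^2\eta_j(QR\tilde U)^2+\eta(Y_u)^2+\|B_u\|_*^2\Big).$$

By Cauchy–Schwarz, (G1) and (2.10), the sum over $j$ has mean at most

$$C\sum_j\mathbb E\,v_z(x_j)^2\;\mathbb E\,\eta_j(QR\tilde U)^2\le C\varepsilon^4\vartheta^2.$$

The other three terms obey the same bound by (2.9), (2.10) and (2.12). Thus $\mathbb E_2[\Theta]\le C\varepsilon^3h^{d/2}\vartheta\le C\varepsilon^3\vartheta^2$, which proves (2.15). ∎

### 2.4 Central limit result

Write $\operatorname{sd}$ for the standard deviation.

**Theorem 2.3.** *Let Assumptions 1–3 hold, and suppose that each $\phi_j^{\mathsf r}$ lies in a deterministic space of dimension at most $n$, with $n$ independent of $h$. Let $\ell$ be regular with $uz\not\equiv0$. As $h\to0$ and $\varepsilon\to0$, at any relative rate, $\operatorname{sd}\ell(U)\ge c\varepsilon^2h^{d/2}$ and*

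$$\frac{\operatorname{Var}\ell(U)}{\mathbb EX^2}\to1,\qquad\frac{\ell(U)-\ell(\tilde U)}{\operatorname{sd}\ell(U)}\Rightarrow\mathcal N(0,1).$$

When also $\varepsilon\ge ch$, the upper and lower bounds match, and $\operatorname{sd}\ell(U)\asymp\varepsilon^2h^{d/2}$.

*Proof.* The variable $X$ contains the sum $-\sum_j\tilde U_j\tilde Z_j(\|Q\phi_j^{\mathsf r}\|_a^2-m_j)$. Every other term is odd in some $\phi_j^{\mathsf r}$, and is therefore uncorrelated with this sum. Also $\|Q\phi_j^{\mathsf r}\|_a^2$ is a combination of at most $n$ independent $\chi_1^2$ variables with weights summing to $m_j$. Its variance is thus at least $2m_j^2/n$, and

$$\mathbb EX^2\ge c\varepsilon^4h^{2d}\sum_j\tilde U_j^2\tilde Z_j^2 .$$

Replace $\tilde U$ and $\tilde Z$ on each element by their values at one of its vertices. This changes them by $O(h)$ in $L^2$. By (2.9) the resulting step functions are uniformly bounded and converge in $L^2$ to $u$ and $z$. Hence $\liminf h^d\sum_j\tilde U_j^2\tilde Z_j^2\ge c\|uz\|^2$, and $\mathbb EX^2\ge c\varepsilon^4h^d$. By (2.15), $\mathbb E_2[\rho]\le Ch^{1/2}\,\mathbb E_2[X]$. It remains to show that $X$ is asymptotically normal.

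Expand the fields in independent standard normals $\xi_k$. By (2.7), $|a(QR\tilde U,R\tilde Z)|\le C\varepsilon^2h^d\sum_k\xi_k^2$. After an orthogonal change of variables,

$$X=\sum_k\big(\alpha_k\xi_k+\beta_k(\xi_k^2-1)\big),\qquad\beta_*:=\max_k|\beta_k|\le C\varepsilon^2h^d\le Ch^{d/2}\,\mathbb E_2[X].$$

For small $|t|\beta_*$,

$$\log\mathbb Ee^{itX}=-\sum_k\Big(it\beta_k+\tfrac12\log(1-2it\beta_k)+\frac{t^2\alpha_k^2}{2(1-2it\beta_k)}\Big)=-\frac{t^2\,\mathbb EX^2}{2}\big(1+O(|t|\beta_*)\big).$$

Taking $t=s/\mathbb E_2[X]$ with $s$ fixed completes the proof. ∎

**Example 2.4.** Take $D=(0,1)$, $\kappa=f=1$, linear elements on a uniform mesh, and $\ell(v)=\int v$. Then $z=u=x(1-x)/2$. Let $\chi_K\geq0$ be the quadratic bubble of unit energy on the element $K$, so that $Q\chi_K=\chi_K$ and $\int\chi_K=(h^3/12)^{1/2}$. With independent standard normals $\xi_{jK}$, put

$$\phi_j^{\mathsf r}=\sigma(h^3/2)^{1/2}\sum_{K\subset\omega_j}\xi_{jK}\chi_K .$$

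Then $m_j=\sigma^2h^3$, and the modified equation is $-\tilde u''+\sigma^2h^2\tilde u=1$. Let $\bar U_K$ be the root mean square of $\tilde U$ at the two ends of $K$. With independent standard normals $\xi_K$,

$$X=h^3\sum_K\big(3^{-1/2}\sigma\bar U_K\xi_K-\sigma^2\bar U_K^2(\xi_K^2-1)\big).$$

Since $\|Qu\|_a^2=h^2/12$, $\int u^2=1/120$ and $\int u^4=1/10080$, we find

$$\ell(u)-\mathbb E\ell(U)\sim\frac{10+\sigma^2}{120}\,h^2,\qquad\operatorname{Var}\ell(U)\sim\frac{\sigma^2(14+\sigma^2)}{5040}\,h^5 .$$

For every $\sigma>0$, the truth is asymptotically more than $\sqrt{7/(20h)}$ standard deviations from the mean.

## 3. Statistical Inference

### 3.1 Calibration of forward uncertainty

For $g\in L^2(D)$ define

$$S_h(g)=\frac{|\langle g,u-\mathbb EU\rangle|}{\operatorname{sd}\langle g,U\rangle},$$

with value $+\infty$ if the denominator vanishes. By Chebyshev's inequality, if $S_h(g)\to\infty$ then the true value eventually lies outside the equal-tailed interval of any fixed level. Put

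$$b_h=\mathbb E\|u-U\|_a^2=r(u)-\mathbb E\,r(U).$$

**Theorem 3.1.** *Under Assumptions 1–3 the following hold for small $h$, uniformly in $\varepsilon\in(0,\varepsilon_0]$.*

*(i) We have $b_h\asymp\|Qu\|_a^2+\varepsilon^2$ and $\operatorname{sd}r(U)\le Ch^{d/2}b_h$. Thus $S_h(f)\ge ch^{-d/2}$.*

*Suppose further that $q=1$, $D$ is convex and $\kappa$ is Lipschitz.*

*(ii) We have $b_h\asymp h^2+\varepsilon^2$ and, for all $g\in L^2(D)$,*

$$|\langle g,u-\mathbb EU\rangle|\le Cb_h\|g\|,\qquad\operatorname{sd}\langle g,U\rangle\le Ch^{d/2}b_h\|g\|.$$

*(iii) We have $S_h(g)\ge ch^{-d/2}$ on a fixed $L^2$ ball about $f$. Moreover, fix meshes with $h_i\le C2^{-i}$, any amplitudes $\varepsilon_i$, and any centred Gaussian measure $\nu$ with full support in $L^2(D)$. Then $\nu$-almost every $g$ satisfies $h_i^\alpha S_{h_i}(g)\to\infty$ for all $\alpha<d/2$.*

By Theorem 2.3 the exponent $d/2$ is sharp. It is attained at the recommended amplitude $\varepsilon\asymp h$.

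The calibration procedure of [9] aims to match the spread to an indicator of the deterministic error. For linear elements and the compliance, a match requires $\operatorname{sd}r(U)\ge ch^2$. Part (i) then forces $b_h\ge ch^{2-d/2}$. A successful match therefore costs $d/2$ orders of accuracy and still does not cover the truth.

*Proof.* (i) By (2.4),

$$r(u)-r(\tilde U)=\|u-\tilde U\|_a^2+m(\tilde U,\tilde U)=\|Qu\|_a^2+\|Y_u\|_a^2+m(\tilde U,\tilde U).$$

Since $\|Y_u\|_a\le C\varepsilon^2$, this is at most $\|Qu\|_a^2+C\varepsilon^2$. It is at least $\|Qu\|_a^2$. By Assumption 3 it is also at least $c\|u-\tilde U\|^2+c\varepsilon^2\|\tilde U\|^2\ge c\varepsilon^2\|u\|^2$. By (2.15) it differs from $b_h$ by at most $C\varepsilon^2\vartheta^2$, which proves the first claim. The second follows from (2.14) and (2.15) with $z=u$.

(ii) We recall why $\|Qu\|_a\ge ch$. Consider the seminorm

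$$[w]_h=h^{-1}\Big(\sum_K\min_{y\in\mathbb R^d}\|\nabla w-y\|_{L^2(K)}^2\Big)^{1/2}.$$

Poincaré's inequality gives $[w]_h\le C\|\nabla^2w\|$. Each element contains a ball of radius $ch$, so Taylor expansion gives $[w]_h\ge c\|\nabla^2w\|-C_wh$ for smooth $w$. By density, $\liminf[u]_h\ge c\|\nabla^2u\|>0$, uniformly over the meshes. Finally $\|Qu\|_a\ge ch[u]_h$.

Thus $b_h\asymp h^2+\varepsilon^2$. The two displayed bounds follow from (2.4), (2.9) and Theorem 2.2.

(iii) The function $\zeta_h=(u-\mathbb EU)/b_h$ lies in the weakly compact set

$$\mathcal K=\{\zeta:\|\zeta\|\le C,\ \langle f,\zeta\rangle=1\}.$$

By (ii), $S_h(g)\ge ch^{-d/2}|\langle g,\zeta_h\rangle|/\|g\|$, which gives the first claim.

The map $\zeta\mapsto\int\langle g,\zeta\rangle^2\nu(dg)$ is positive on $\mathcal K$, and sequentially weakly lower semicontinuous by Fatou's lemma. It is therefore bounded below on $\mathcal K$ by a positive constant. Since $\langle g,\zeta_h\rangle$ is Gaussian under $\nu$, we get $\nu(|\langle g,\zeta_h\rangle|\le h^\delta)\le Ch^\delta$. Apply the Borel–Cantelli lemma for each rational $\delta>0$. ∎

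By (ii), the average of $U$ over any $M$ elements has standard deviation at most $Cb_h/\sqrt M$. The relevant quantity is thus the number of elements that a measurement sees.

### 3.2 Bayesian posteriors

Let $\kappa$ and $f$ depend measurably on a parameter $\theta$ with prior $\pi$, and let $L$ be a fixed finite vector of regular observables. The data are $y=L(u_\theta)+\gamma\xi$, with $\xi$ standard normal. Write $\varphi_\gamma$ for the density of $\gamma\xi$.

The randomised posterior $\pi^h(\cdot\mid y)$ of [9] uses the likelihood $\mathbb E\,\varphi_\gamma(y-L(U_\theta))$. Let $\tilde\pi^h(\cdot\mid y)$ use the deterministic likelihood $\varphi_\gamma(y-L(\tilde U_\theta))$.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2, condition (2.2), and the bounds on $\kappa$ and $\|f\|$ hold uniformly in $\theta$. Put $\tau=(h^2+\varepsilon^2)/\gamma$. Then, averaging over $\theta\sim\pi$ and data from the exact model,*

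$$\mathbb E\,d_{\rm TV}\big(\pi^h(\cdot\mid y),\tilde\pi^h(\cdot\mid y)\big)\le Ch^{d/4}\tau^{1/2}e^{C\tau^2}.$$

The main case of interest is $\tau\asymp1$, where numerical error is comparable with observational noise. There, randomisation is asymptotically equivalent to using a deterministic solver for the wrong equation (1.1).

*Proof.* Let $\Pi$, $\Pi^h$ and $\tilde\Pi^h$ be the joint laws of $(\theta,y)$ under the exact, randomised and modified models. Let $\Delta(y)\in[0,1]$ be the distance between the two posteriors.

Under $\tilde\Pi^h$, the mean of $\Delta$ is the distance from $\tilde\Pi^h$ to the law with the same $y$-marginal and conditionals $\pi^h$. The triangle inequality through $\Pi^h$ bounds it by $2d_{\rm TV}(\Pi^h,\tilde\Pi^h)$. By convexity and Theorem 2.2,

$$d_{\rm TV}(\Pi^h,\tilde\Pi^h)\le\gamma^{-1}\sup_\theta\mathbb E|L(U_\theta)-L(\tilde U_\theta)|\le Ch^{d/2}\tau .$$

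By (2.4) and (2.9), $|L(u_\theta)-L(\tilde U_\theta)|\le C\gamma\tau$. Hence $d\Pi/d\tilde\Pi^h$ has second moment at most $e^{C\tau^2}$ under $\tilde\Pi^h$. The result follows from Cauchy–Schwarz and $\Delta^2\le\Delta$. ∎

With more accurate data, the posterior can exclude the truth at every amplitude for which the solver converges.

**Example 3.3.** Let Assumptions 1–3 hold with $\varepsilon\to0$ and $\gamma/b_h\to0$. Take the forcing $\theta f$, a uniform prior on $[1,2]$, and the datum $y=\theta^\dagger r(u)+\gamma\xi$, with $\theta^\dagger\in(1,2)$ and $\xi$ fixed. The unnormalised posterior mass of $A\subset[1,2]$ is $\mathbb EH(A)$, where

$$H(A)=\int_A\varphi_\gamma\big(y-\theta r(U)\big)\,d\theta .$$

When $r(U)>0$, this is $1/r(U)$ times the conditional probability that $(y-\gamma\xi')/r(U)\in A$, for an independent standard normal $\xi'$.

For small $h$ we have $H\le4/r(u)$. This is clear if $r(U)\ge r(u)/4$. Otherwise $y-\theta r(U)\ge r(u)/4$, and $\varphi_\gamma(t)\le1/|t|$. By Theorem 3.1(i),

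$$\frac{y-\gamma\xi'}{r(U)}=\theta^\dagger+b_h\Big(\frac{\theta^\dagger}{r(u)}+o_{\mathbb P}(1)\Big).$$

By bounded convergence, the posterior law of $(\theta-\theta^\dagger)/b_h$ tends to a point mass at $\theta^\dagger/r(u)>0$. This holds for every $\xi$, so equal-tailed credible intervals of any fixed level have coverage tending to zero.

## 4. Other Randomisations

### 4.1 Random meshes

We next consider the method of [1], in which $U$ is the ordinary Galerkin solution on a perturbed mesh.

**Assumption 4.** The domain is convex, $\kappa=1$ and $q=1$. The interior vertices are displaced independently. Every combination of admissible displacements gives a conforming mesh of $D$ with the original connectivity. These meshes are uniformly shape-regular, with element diameters comparable to $h$.

On such meshes the Ritz projection is uniformly bounded in $W_0^{1,4}(D)$. See [17] for $d=2$ and [10] for $d=2,3$; for $d=1$ it is the interpolant. Put $\mathcal W=W^{2,4}(D)\cap\mathcal V$.

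**Theorem 4.1.** *Under Assumption 4, let $u,z\in\mathcal W$ and $\ell=a(z,\cdot)$. Then, for small $h$,*

$$r(u)-\mathbb E\,r(U)\asymp h^2,\qquad\operatorname{sd}\ell(U)\le Ch^{2+d/2}\|u\|_{W^{2,4}}\|z\|_{W^{2,4}} .$$

*The conclusions of Theorem 3.1(iii) hold for $g=-\Delta z$, with the ball about $u$ and the Gaussian measure both taken in $\mathcal W$.*

No particular distribution of the displacements is required.

*Proof.* Let $P$ and $\mathcal I$ refer to the random mesh. For $w\in\mathcal W$ put $\mathcal E(w)=\|w-Pw\|_a^2$ and $e=Pw-\mathcal Iw$. Stability of $P$ gives $\|\nabla e\|_{L^4}\le Ch\|w\|_{W^{2,4}}$.

Redraw vertex $j$ and mark the new objects with a prime. The star $\omega_j$ is the same set in both meshes. Let $e'$ be the piecewise linear function on the new mesh with the same vertex values as $e$. The competitor $\mathcal I'w+e'$ equals $Pw$ outside $\omega_j$. By best approximation and shape regularity,

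$$\mathcal E_j'(w)-\mathcal E(w)\le\int_{\omega_j}|\nabla(w-\mathcal I'w-e')|^2\le C\int_{\omega_j}\big(h^2|\nabla^2w|^2+|\nabla e|^2\big).$$

The Efron–Stein inequality [5, Theorem 3.1] states that $\operatorname{Var}\mathcal E\le\sum_j\mathbb E(\mathcal E'_j-\mathcal E)_+^2$. With Cauchy–Schwarz on each star, it yields

$$\operatorname{Var}\mathcal E(w)\le Ch^d\,\mathbb E\int_D\big(h^4|\nabla^2w|^4+|\nabla e|^4\big)\le Ch^{4+d}\|w\|_{W^{2,4}}^4 .$$

By (1.2), $4\ell(u-U)=\mathcal E(u+z)-\mathcal E(u-z)$. Normalising $u$ and $z$ gives the bound on the standard deviation.

The lower bound $\mathcal E(u)\ge ch^2$ in the proof of Theorem 3.1(ii) holds on every admissible mesh. Also $|\ell(u-U)|\le Ch^2\|u\|_{H^2}\|z\|_{H^2}$ by (1.2). Thus $b_h\asymp h^2$, and the functionals $z\mapsto a(z,u-\mathbb EU)/b_h$ are bounded in $\mathcal W^*$ and equal one at $z=u$. Since $\mathcal W$ is separable and reflexive, the proof of Theorem 3.1(iii) applies to them. ∎

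### 4.2 Randomisation through the residual

Local, independent noise can give the correct spread if it enters linearly. Take fields satisfying Assumption 2 with a constant $\varepsilon$. Define $W\in\mathcal V^{\mathsf s}$ and $U^\sharp$ by

$$a(W,v)=r(Rv)-a(Pu,Rv)\quad\forall v\in\mathcal V^{\mathsf s},\qquad U^\sharp=Pu+\sigma h^{1-d/2}W.$$

Each draw needs one solve with the deterministic stiffness matrix. Random loads are also used in the statistical finite element method [12], where they model uncertain inputs. Here their variance is set by the residual.

**Theorem 4.2.** *Under Assumptions 1 and 2, $U^\sharp$ is Gaussian with mean $Pu$, and*

$$\mathbb E\|u-U^\sharp\|_a^2\le(1+C\sigma^2h)\|Qu\|_a^2,\qquad\mathbb E\|u-U^\sharp\|^2\le C(1+\sigma^2)h^2\|Qu\|_a^2 .$$

*Suppose also that $\kappa=1$, $q=1$, $f\in C(\bar D)$ and $\phi_j^{\mathsf r}=h^{d/2}\sum_{K\subset\omega_j}\xi_{jK}\chi_K$. Here the $\xi_{jK}$ are independent standard normals, and $\chi_K$ is the product of the barycentric coordinates on $K$, scaled to unit energy. If $z=Tg$ and $fz\not\equiv0$, then*

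$$\limsup_{h\to0}\frac{|\langle g,u-\mathbb EU^\sharp\rangle|}{\operatorname{sd}\langle g,U^\sharp\rangle}\le\frac{C\|f\|\,\|g\|}{\sigma\|fz\|}.$$

Thus, for each such observable, a fixed and sufficiently large $\sigma$ covers the truth on all fine meshes, with no loss in the order of convergence.

*Proof.* We have $W=\sum_ja(Qu,\phi_j^{\mathsf r})\,G_j$. The coefficients are independent centred Gaussians with variances at most $Ch^d\eta_j(Qu)^2$. Also $\|G_j\|\le C$, by Assumption 1 and the identity $\langle g,G_j\rangle=(PTg)(x_j)$. Hence

$$\mathbb E\|W\|_a^2\le C\vartheta^2\|Qu\|_a^2,\qquad\mathbb E\|W\|^2\le Ch^d\|Qu\|_a^2 .$$

The error bounds follow from $h^{2-d}\vartheta^2\le h$ and (2.6).

For the bubbles, $a(Pu,\chi_K)=0$ and $r(\chi_K)=f(y_K)\int\chi_K$ for some $y_K\in K$, where $\int\chi_K\asymp h^{1+d/2}$. Therefore

$$\operatorname{Var}\langle g,U^\sharp\rangle=\sigma^2h^2\sum_j(Pz)_j^2\sum_{K\subset\omega_j}r(\chi_K)^2\ge c\sigma^2h^4\sum_Kf(y_K)^2\int_K(Pz)^2 .$$

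The last sum tends to $\|fz\|^2$. The bias is $|a(Qu,Qz)|\le Ch^2\|f\|\|g\|$. ∎

## 5. Conclusions

A randomised finite element basis produces an absorption term, an oscillation on the scale of the mesh, and a much smaller Gaussian fluctuation in averaged quantities. The draws converge at the expected rate, yet the measure becomes more overconfident under refinement, for every choice of amplitude. Random meshes share this behaviour. Randomisation through the residual avoids it under the conditions of Theorem 4.2.

The results are asymptotic, and are consistent with the useful widening of posteriors seen on coarse one-dimensional meshes in [1, 9]. They do not cover graded meshes or point observations in dimensions two and three. A point value sees the mesh-scale oscillation directly and needs a separate analysis.
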